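# Existence and Limits of Efficient Linked Covers for Parallel Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how efficient decomposition sampling can be when its cover is chosen as well as possible. The method runs independent Metropolis–Hastings chains on overlapping parts of the sample space and recovers the weights of the parts from the overlaps. An efficient cover can exist only if the original chain has few slow eigenvalues. We prove a converse for every finite reversible chain whose nonzero transition probabilities are not too small. However small the slow eigenvalues are, there is a cover on which the whole method runs in time $\exp(O(\sqrt{L\log L}))$, up to polynomial factors, where $L$ is the logarithm of the inverse of the smallest stationary probability. For uniform targets the time is polynomial. The exponent $1/2$ cannot be lowered: we construct a chain with two rapidly mixing wells for which every cover costs $\exp(\Omega(\sqrt L))$.

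**Keywords** Parallel Computing · Metropolis–Hastings · MCMC · Conductance · Oblivious routing.

## 1 Introduction

The algorithm of Metropolis et al (1953) and Hastings (1970) samples a distribution $\pi$ by local moves. When $\pi$ has several wells, the time needed to move between them can be exponential in the size of the problem. Running many copies of the chain, as in Rosenthal (2000), does not remove the difficulty, since copies that stay in their own wells do not reveal the weights of the wells.

Hallgren and Koski (2014) proposed decomposition sampling. The sample space is covered by a sequence of overlapping sets, called a linked cover, and one chain is confined to each set. The weights are then estimated from the overlaps. The method is efficient if there are few sets, each confined chain mixes quickly, and no overlap is rare. Its authors identify the choice of cover as its main limitation. Behind that choice lies a more basic question: when does an efficient linked cover exist at all?

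This paper answers the question for finite spaces. Let $M^*$ be the least $M$ for which some linked cover has at most $M$ parts, with all spectral gaps and relative overlaps at least $1/M$. Let $\Lambda$ be the least value of $\max\{k,1/\lambda_{k+1}\}$, where $\lambda_1\le\lambda_2\le\dots$ are the eigenvalues of $I-P$ and $P$ is the transition matrix. We prove that

$$\Lambda^{1/2}\le M^*\le(\Lambda L/b)^{O(1)}\exp\big(O(\sqrt{L\log L})\big).$$

Here $b$ bounds the nonzero transition probabilities from below and $L$ is of order $\log(1/\min\pi)$. The bound does not involve the spectral gap $\lambda_2$, which may be as small as $\exp(-\Omega(L))$. For uniform targets the exponential factor is absent. In general it cannot be removed: there are chains with $b=1/6$, $\Lambda=O(L^2)$ and $M^*\ge\exp(\Omega(\sqrt L))$.

Earlier work mostly starts from a given decomposition. Madras and Randall (2002) bound the gap of a chain in terms of a cover. Dinner et al (2020) analyse the umbrella sampling of Torrie and Valleau (1977) for given windows. VanDerwerken and Schmidler (2013), Basse et al (2016) and Park (2026) use disjoint parts and estimate the weights by other means.

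The closest general result is that of Oveis Gharan and Trevisan (2014), who partition any graph into at most $k$ pieces of conductance $\Omega(\lambda_{k+1}/k^2)$. Their pieces do not overlap, so the weights remain undetermined. Koehler et al (2024) obtain the weights from exact samples of $\pi$. Lee and Santana-Gijzen (2025) shrink each mode to a point by soft tilts, assuming that the tilted components mix. Shrinking a space to a point through subsets is classical under self-reducibility or convexity, see Jerrum et al (1986) and Dyer et al (1991). The main step below shows that every rapidly mixing set can be shrunk in this way, with no structural assumption, at a subexponential price.

The idea is to join a small number of states by random paths. A path may pass through states that are far too light to carry the required flow. Such a stretch is replaced by many thinner paths, and the replacement is repeated over successive bands of weights. We use the oblivious routing of Räcke (2008), randomized rounding as in Raghavan and Thompson (1987), and a count of weakly connected pairs in the spirit of Benczúr and Karger (1996). The balance between the width and the number of bands resembles that in the expander hierarchy of Goranci et al (2021). The lower bound iterates the polynomial design of Nisan and Wigderson (1994).

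Section 2 introduces the notation and three algorithms. Section 3 gives consequences and describes the chain with no efficient cover. The results are stated in Appendix A and proved in Appendices B and C.

## 2 Linked Covers

Let $P$ be an irreducible transition matrix on a set $\mathsf S$ of $n\ge4$ states, reversible with respect to $\pi$. Distinct states $x,y$ form an *edge* if $P(x,y)>0$. Fix $b\in(0,1/2]$ such that $P(x,y)\ge b$ on every edge. The *capacity* $c(x,y)=\pi(x)P(x,y)$ of an edge satisfies

$$b\max\{\pi(x),\pi(y)\}\le c(x,y)\le\min\{\pi(x),\pi(y)\},\qquad \sum_yc(x,y)\le\pi(x).\tag{1}$$

For disjoint sets, $c(A,A')$ is the total capacity of the edges between them. Logarithms are to base 2, and

$$\kappa=\frac{\max\pi}{\min\pi},\qquad L=\log(4n\kappa).$$

Thus $\log(1/\min\pi)\le L\le2+2\log(1/\min\pi)$.

The chain *restricted* to $C\subset\mathsf S$ rejects all moves out of $C$. Its stationary law is $\pi(\cdot\mid C)$. Write $\gamma(C)$ for its spectral gap and

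$$\Phi(C)=\min_{\varnothing\ne A\subsetneq C}\frac{c(A,C\setminus A)}{\min\{\pi(A),\pi(C\setminus A)\}}$$

for its conductance. Both are set to 1 when $C$ is a single state. We use two standard facts, see Levin and Peres (2017). The first is Cheeger's inequality,

$$\Phi(C)^2/2\le\gamma(C)\le2\Phi(C).\tag{2}$$

The second concerns the lazy restricted chain $(\xi_t)$, which stays put with probability $1/2$ at each step. From any starting state,

$$\left|\frac{\mathbb P(\xi_t=y)}{\pi(y\mid C)}-1\right|\le2^Le^{-\gamma(C)t/2}.\tag{3}$$

A *linked cover* is a sequence $C_1,\dots,C_W$ with union $\mathsf S$ such that every $\Delta_j=C_j\cap C_{j+1}$ is nonempty. Repetitions are allowed. Its *cost* is the least $M$ such that, for all $j$,

$$W\le M,\qquad\gamma(C_j)\ge\frac1M,\qquad\pi(\Delta_j)\ge\frac{\max\{\pi(C_j),\pi(C_{j+1})\}}M.\tag{4}$$

Let $M^*$ be the least cost of a linked cover. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $I-P$, put $\lambda_{n+1}=2$, and define

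$$\Lambda=\min_{1\le k\le n}\max\{k,1/\lambda_{k+1}\}.$$

### 2.1 Merging

The weights of consecutive parts are related by $\pi(C_j)\pi(\Delta_j\mid C_j)=\pi(C_{j+1})\pi(\Delta_j\mid C_{j+1})$. Algorithm 1 is the method of Hallgren and Koski (2014), written with independent runs. Its running time is polynomial in the cost of the cover and in $L$.

**Algorithm 1** Decomposition sampling

> **for** $j=1,\dots,W$, in parallel, **do**
> - Make $N$ independent runs of $\tau$ steps of the lazy chain restricted to $C_j$.
> - Record the fractions $f_j^-$ and $f_j^+$ of runs ending in $\Delta_{j-1}$ and $\Delta_j$.
>
> **end for**
>
> Put $p_1=1$ and $p_{j+1}=p_jf_j^+/f_{j+1}^-$.
>
> **repeat** Draw $J$ with probability proportional to $p_J$, and let $\xi$ be the end of a fresh run on $C_J$.
>
> **until** $\xi\notin C_1\cup\dots\cup C_{J-1}$. Output $\xi$.

### 2.2 Selection of the Cover

A set with substantial mass on both sides of a bottleneck mixes slowly. A linked cover must therefore pass a bottleneck with small sets, and it must reach those sets gradually. We call a sequence of rapidly mixing, well overlapping sets that leads from a well to a single state a *descent*.

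**Algorithm 2** Constructing the cover

> Partition $\mathsf S$ into at most $\Lambda$ sets of large conductance.
>
> **for** each set **do**
> - Pass to a subset $G$ in which the heaviest states, the *terminals*, have noticeable total mass.
> - For $t=2,4,8,\dots$, join random pairs among the first $t$ terminals by Algorithm 3.
> - Trim each resulting set. In decreasing order of $t$, these sets give a descent.
>
> **end for**
>
> Join the ends of the descents by sets consisting of two adjacent states.

To describe Algorithm 3, let $w$ bound the weights in $G$, let $K$ be an integer, and put $G_i=\{x\in G:\pi(x)\le wK^{-i}\}$. A *dip* of a path in $G_i$ is a maximal subpath that lies in $G_{i+1}$ and has at least one edge. The flow units $\varepsilon_i=\varepsilon_0K^{-i}$ and the path laws $\mu^i_{xy}$ are specified in Appendix B.2.1.

**Algorithm 3** Connect$(x,y,i)$

> **repeat** $K$ times, independently,
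> - Draw a path from $x$ to $y$ in $G_i$ with law $\mu^i_{xy}$.
> - Add $\varepsilon_{i+1}$ to the load of every edge of the path that is not in a dip.
> - For each dip, with endpoints $x',y'$, call Connect$(x',y',i+1)$.

Wide bands waste mass, because a heavy state may be included to carry a small flow. This costs a factor $K$, but only once. Each rerouting costs a factor $O(\log n)$, and these factors multiply over about $\log\kappa/\log K$ bands. Balancing the two losses gives the exponent $\sqrt{\log\kappa\,\log\log n}$.

## 3 Applications and results

### 3.1 Spin Systems and Uniform Targets

Consider a family of chains with $L\to\infty$ and $1/b=e^{o(L)}$. By Propositions 1 and 2, covers of cost $e^{o(L)}$ exist *if and only if* $\Lambda=e^{o(L)}$.

For example, take the single-flip Metropolis chain for a distribution on $\{-1,1\}^N$ in which a flip changes $\log\pi$ by $O(1)$. Then $L=O(N)$ and $1/b=O(N)$. Whenever $\Lambda$ is polynomial in $N$, some cover has cost $\exp(O(\sqrt{N\log N}))$, although the chain itself may need time $\exp(\Omega(N))$ to mix.

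For uniform targets $\kappa=1$, so $M^*$ is polynomial in $\Lambda$, $\log n$ and $1/b$. For instance, two bounded-degree expanders joined by a single edge have a linked cover of cost $(\log n)^{O(1)}$.

### 3.2 A Discrete Sample Space with No Efficient Cover

Let $D$ be large, let $s=4D$, and let $\mathbb F$ be the field with $Q=2^s$ elements. We build a graph with vertex weights $u$. By a *tree* we mean a complete binary tree of depth $s$, with leaves labelled by $\mathbb F$, in which the weight doubles at each step towards the root.

A *block of rank $k$* has $Q^k$ distinguished vertices called *ports*. They are labelled by the polynomials over $\mathbb F$ of degree less than $k$, and each has weight $u_k=Q^{k-1}$.

- A block of rank 1 is a tree whose leaves are its ports. Its root is called a *hub*.
- A block of rank $k\ge2$ consists of $Q^2$ blocks $Y_{a,v}$ of rank $k-1$, indexed by $(a,v)\in\mathbb F^2$, and one tree $\mathcal T_p$ for each polynomial $p$ of degree less than $k$. The root of $\mathcal T_p$ is the port $p$. Its leaf $a$ is identified with the port $(p(z)-p(a))/(z-a)$ of $Y_{a,p(a)}$.

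Each port of each $Y_{a,v}$ is thereby a leaf of exactly one $\mathcal T_p$.

Put $\nu=Q^D$ and $N=\nu^{20}$. A *well* consists of $N$ left and $N$ right blocks of rank $D$. For each label $p$, a perfect matching joins the ports $p$ on the left to the ports $p$ on the right. These edges are called *wires*. They make the blocks into a $\nu$-regular multigraph. Appendix C shows that the matchings can be chosen so that

- **(W1)** the second largest eigenvalue of the random walk on this multigraph is at most $1/2$;
- **(W2)** any $t\le\nu^5$ blocks span at most $3t$ wires.

The sample space consists of two copies of the well and one more edge, the *bridge*, which joins a hub of one copy to a hub of the other. All degrees are at most 3. The target is $\pi\propto u$, and the chain is the Metropolis chain with $P(x,y)=\frac13\min\{1,u(y)/u(x)\}$ on edges.

Each well has relaxation time $O(D^4)$. Nevertheless, over a wide range of masses, no subset of the space mixes quickly. A descent cannot pass this range, and every linked cover costs more than $2^{D/2}$.

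### 3.3 Discussion and Developments

The upper bound is an existence result. The construction uses the whole transition matrix, and its sets need not have short descriptions. Some restriction of this kind is unavoidable. Bressan et al (2018) show that estimating the stationary probability of a state by local exploration can require order $\sqrt n$ queries, even for rapidly mixing walks.

A polynomial dependence on $1/b$ is necessary. Take the Metropolis chain on a path of three states with weights $1,\epsilon,1$. Then $\Lambda\le2$ and $b=\epsilon/2$. A part containing both end states has gap at most $\epsilon/2$, and a cover without such a part has a relative overlap of at most $\epsilon$.

The obstruction in Section 3.2 is specific to restricting $\pi$ to sets. With arbitrary soft weights one can follow Sinclair and Jerrum (1989). Take a spanning tree of depth $\ell$ and let $\mu(x)$ be the $\pi$-mass of the subtree at $x$. The Metropolis chain for $\mu$ that proposes each tree edge with probability $b$ has conductance at least $b/(\ell+1)$. Also $\mu\ge\pi$, and $\mu$ has total mass at most $\ell+1$. In the example $\ell$ can be taken polynomial in $L$, so soft windows are superpolynomially better than any linked cover.

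We have not optimized the polynomial factors. The two bounds differ by a factor $\sqrt{\log L}$ in the exponent, and closing this gap remains open.

# A Theoretical Results

The first proposition is elementary. It shows that few slow eigenvalues are necessary for a cover of low cost, and that the cost controls the running time.

**Proposition 1**

1. *$M^*\ge\Lambda^{1/2}$.*
2. *Let $0<\epsilon<1/2$, and suppose that a linked cover of cost $M$ and one state in each part are given. There are $N$ and $\tau$, polynomial in $M$, $L$ and $1/\epsilon$, such that the following holds with probability at least $1-\epsilon$ over the first loop of Algorithm 1. The output law is within a factor $1\pm\epsilon$ of $\pi$ at every state, and the second loop takes at most $2M$ rounds on average.*

The next two propositions are the main results.

**Proposition 2** *There is a universal constant $a$ such that every chain as in Section 2 has a linked cover with at most $a\Lambda^5L$ parts and with cost at most*

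$$\left(\frac{\Lambda L}{b}\right)^{a}2^{\,a\sqrt{\log\kappa\,\log\log n}}.$$

**Proposition 3** *For all sufficiently large $D$, the chain of Section 3.2 has $b=1/6$, $L=\Theta(D^2)$ and $\lambda_3\ge1/(270L^2)$, so that $\Lambda=O(L^2)$. Every linked cover for it has cost greater than $2^{D/2}=2^{\Omega(\sqrt L)}$.*

# B Proofs

## B.1 Proof of Proposition 1

*i)* Let $\mathcal E_C(f)$ be the sum of $c(x,y)(f(x)-f(y))^2$ over the edges inside $C$. Take a cover of cost $M$ with $W$ parts. If $W\ge n$, then $\Lambda\le n\le M$. Otherwise, the span of the first $W+1$ eigenfunctions contains some $f\ne0$ with mean zero on every part. With norms in $L^2(\pi)$,

$$\|f\|^2\le\sum_j\|f1_{C_j}\|^2\le M\sum_j\mathcal E_{C_j}(f)\le M^2\mathcal E_{\mathsf S}(f)\le M^2\lambda_{W+1}\|f\|^2.\tag{5}$$

Hence $\Lambda\le M^2$.

*ii)* Put $\delta=\epsilon/(100M)$ and $\tau=\lceil2M\ln(2^L/\delta)\rceil$. By (3), each run ends with a law within a factor $1\pm\delta$ of $\pi(\cdot\mid C_j)$. Each fraction used by the algorithm has mean at least $1/(2M)$. By Chernoff's bound, $N=O(M\delta^{-2}\log(M/\epsilon))$ runs put all fractions within a factor $1\pm\delta$ of their means with probability at least $1-\epsilon$.

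On this event $p_j$ is within a factor $e^{\pm\epsilon/20}$ of $\pi(C_j)/\pi(C_1)$. A state $x$ is accepted only from the first part that contains it. A round therefore outputs $x$ with probability $\pi(x)/\sum_j\pi(C_j)$, up to a factor $e^{\pm\epsilon/5}$. Both claims follow.

## B.2 Proof of Proposition 2

We start with three lemmas about cuts. Lemma 1 is the partition bound of Oveis Gharan and Trevisan (2014), and Lemma 3 is a standard trimming argument. Their proofs are included to fix the normalization.

**Lemma 1 (Partition)** *For $1\le k\le n$, the space has a partition into at most $k$ sets of conductance at least $\phi=\lambda_{k+1}/(3k^2)$.*

*Proof* Among partitions into at most $k+1$ nonempty sets, maximize

$$\sum_{i<j}\big[\phi\min\{\pi(A_i),\pi(A_j)\}-c(A_i,A_j)\big].$$

Merging $A_i$ and $A_j$ changes this sum by at least $c(A_i,A_j)-\phi k\pi(A_i)$. Hence $c(A_i,\mathsf S\setminus A_i)\le\phi k^2\pi(A_i)$. If there were $k+1$ sets, the functions constant on each set would form a space of dimension $k+1$ with Rayleigh quotients at most $2\phi k^2<\lambda_{k+1}$. So there are at most $k$ sets, and splitting one of them is allowed. Splitting $A_i$ into $Z$ and $Z'$ changes the sum by at least $\phi\min\{\pi(Z),\pi(Z')\}-c(Z,Z')$. Thus $\Phi(A_i)\ge\phi$. ∎

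When working inside a set $C$ we divide $\pi$ and $c$ by $\pi(C)$. This preserves (1) and all conductances, and every weight remains at least $2^{-L}$.

**Lemma 2 (A Heavy Top Level)** *Let $\pi(C)=1$ and $\Phi(C)\ge\phi>0$, and suppose that no state of $C$ has weight above $1/2$. Put $\psi=\phi/(4L^2)$. There are $G\subset C$ and $w\le2\kappa\min_C\pi$ such that $\Phi(G)\ge\psi$, all weights in $G$ are at most $w$, and $T=\{x\in G:\pi(x)>w/2\}$ satisfies $\pi(T)\ge\psi$.*

*Proof* For $-1\le j\le\lceil\log\kappa\rceil$, let $V_j=\{x\in C:\pi(x)\le2^j\min_C\pi\}$. Let $\beta_j$ be the least capacity cut by a partition of $V_j$ into sets of mass at most $1/2$. Then $\beta_{-1}=0$, and the last $\beta_j$ is at least $\phi/2$. There are at most $L$ increments, so some $j$ satisfies

$$\beta_j-\beta_{j-1}\ge\frac{\phi}{2L}=2\psi L.$$

Put $w=2^j\min_C\pi$. As in Kannan et al (2004), split $V_j$ repeatedly along cuts of conductance below $\psi$ until none remains. Charge each cut to its lighter side, at most $\psi\pi(x)$ to each state $x$. A state is charged at most $L$ times, so the total capacity cut is at most $\psi L<\beta_j$. Hence some final piece $G$ has mass above $1/2$, and $\Phi(G)\ge\psi$.

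Now refine $G$. Make each state of $T=G\setminus V_{j-1}$ a singleton, and divide the rest according to an optimal partition of $V_{j-1}$. All pieces of $V_j$ then have mass at most $1/2$. By (1), $\beta_j\le\psi L+\pi(T)+\beta_{j-1}$, which gives $\pi(T)\ge\psi L\ge\psi$. ∎

For a set $U$ of $t$ states, call $Z$ *balanced* if $0.1t\le|Z\cap U|\le0.55t$.

**Lemma 3 (Trimming)** *Let $U\subset V$, and suppose that $c(Z,V\setminus Z)>\theta\pi(V)$ for every balanced $Z\subset V$, where $0<\theta\le1$. Then some $V'\subset V$ has $\Phi(V')\ge\theta$ and contains at least $0.9t$ states of $U$.*

*Proof* Take a maximal $Z\subset V$ with $|Z\cap U|<0.1t$ and $c(Z,V\setminus Z)\le\theta\pi(Z)$. The empty set satisfies both conditions. Put $V'=V\setminus Z$ and split it into nonempty sets $Y,Y'$ with $|Y\cap U|\le|Y'\cap U|$. Then $|(Z\cup Y)\cap U|\le0.55t$.

If $c(Y,Y')\le\theta\pi(Y)$, then $c(Z\cup Y,Y')\le\theta\pi(Z\cup Y)\le\theta\pi(V)$. So $Z\cup Y$ is not balanced and contains fewer than $0.1t$ states of $U$. This contradicts maximality. ∎

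**Lemma 4 (Descent)** *Let $\Phi(C)\ge\phi>0$. There is a sequence of at most $L+2$ subsets of $C$, beginning with $C$ and ending with a single state, with the following properties. Each set has conductance at least $1/M_0$, and consecutive sets $A,A'$ satisfy $\pi(A\cap A')\ge\max\{\pi(A),\pi(A')\}/M_0$, where*

$$M_0=\left(\frac{L}{b\phi}\right)^{O(1)}2^{O(\sqrt{\log\kappa\,\log\log n})}.$$

### *B.2.1 Proof of the Descent Lemma*

A *demand* $d$ assigns nonnegative numbers to unordered pairs of distinct states. A *flow* assigns nonnegative weights to simple paths. It routes $d$ if the paths between $x$ and $y$ have total weight $d(x,y)$. The *load* of an edge is the total weight of the paths through it, and the *congestion* of a flow is the largest ratio of load to capacity. Write $\operatorname{cong}_G(d)$ for the least congestion of a flow inside $G$ that routes $d$.

There is a number $\alpha=O(\log n)$, with $\alpha\ge2$, such that the following two results hold for every $G\subset\mathsf S$.

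- **(F)** (Linial et al 1995; Aumann and Rabani 1998.) If the demand separated by each cut of $G$ is at most the capacity of that cut, then $\operatorname{cong}_G(d)\le\alpha$.
- **(R)** (Räcke 2008.) For the pairs $x,y$ connected in $G$ there are probability laws $R_{xy}$ on simple paths from $x$ to $y$ in $G$ such that, for every demand $d$ on these pairs, the flow $Rd=\sum d(x,y)R_{xy}$ has congestion at most $\alpha\operatorname{cong}_G(d)$.

We also use Chernoff's bounds. If $X$ is a sum of independent variables with values in $[0,1]$, then

$$\mathbb P(X\ge r)\le2^{-r}\quad\text{for }r\ge6\,\mathbb EX,\qquad\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.\tag{6}$$

*Parameters.* Normalize $\pi(C)=1$ and put $\psi=\phi/(4L^2)$. If some state has weight at least $\psi$, we pass directly from $C$ to that state. Otherwise take $G,w,T$ from Lemma 2, and note that $|T|\ge2$. Put $\rho=\alpha/\psi$. By (F),

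$$\sum_yd(x,y)\le\pi(x)\text{ for all }x\in G\quad\Longrightarrow\quad\operatorname{cong}_G(d)\le\rho.\tag{7}$$

Let $K=\lceil(2/b)2^{\sqrt{\log(2\kappa)\log\alpha}}\rceil$, and let $m$ be the least integer with $K^m>2\kappa$. Define

$$H=\frac{10^4L\rho(12\alpha)^m}{b\psi^2},\qquad w_i=wK^{-i},\qquad\varepsilon_i=\frac{w_i}{H^2}.$$

We have $m\le1+\sqrt{\log(2\kappa)/\log\alpha}$ and $12\alpha\le\alpha^5$. Hence $M_0=100KH^4$ has the size stated in the lemma.

Let $G_i=\{x\in G:\pi(x)\le w_i\}$, so that $G_0=G$ and $G_m=\varnothing$. Let $R^i$ be the routing (R) in $G_i$. Put

$$T_i=\{x\in G_i:\pi(x)\ge bw_i\}.$$

Then $T\subset T_0$, $|T_i|\le1/(bw_i)$ and $T_i\cap G_{i+1}=\varnothing$.

Consider a path in $G_i$ between two states of $T_i$. Each endpoint of a dip has a neighbour outside $G_{i+1}$, so it belongs to $T_{i+1}$ by (1). The edges outside the dips lie in $G_i$ but not in $G_{i+1}$. We say that such edges have *level* $i$. Their capacity is at least $bw_{i+1}\ge\varepsilon_{i+1}$, and every edge of $G$ has exactly one level.

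*Step 1: most pairs can be connected.* We make three definitions by downward induction on $i<m$.

- A pair in $T_i$ is *strong* if every cut of $G_i$ that separates it has capacity at least $w_i/H$.
- A path in $G_i$ between states of $T_i$ is *good* if it has at most $H$ edges and the endpoints of each dip form a valid pair in $T_{i+1}$.
- A pair $x,y$ in $T_i$ is *valid* if it is strong and $R^i_{xy}$ gives probability at least $1/2$ to good paths.

There are no dips when $i=m-1$, which starts the induction. For a valid pair, let $\mu^i_{xy}$ be $R^i_{xy}$ conditioned on good paths. Then $\mu^i_{xy}\le2R^i_{xy}$, and Algorithm 3 is well defined on valid pairs.

Let $d_0(x,y)=\pi(x)\pi(y)$ for pairs in $T$. Let $d_{i+1}$ be the demand routed by the dips of the flow $R^id_i$. By (7), (R) and induction, $\operatorname{cong}_{G_i}(d_i)\le\rho\alpha^i$, and $R^id_i$ has congestion at most $\rho\alpha^{i+1}$.

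As long as some pair in $T_i$ that is not strong remains connected, delete a cut of capacity below $w_i/H$ that separates it. Each deletion increases the number of components meeting $T_i$. So all such pairs are separated by edges of total capacity at most $|T_i|w_i/H\le1/(bH)$. Their total $d_i$-demand is therefore at most $\rho\alpha^i/(bH)$.

The total capacity of $G$ is at most 1. Hence the paths of $R^id_i$ with more than $H$ edges have total weight at most $\rho\alpha^{i+1}/H$. If $v_i$ denotes the $d_i$-demand of the invalid pairs, we obtain

$$v_i\le\frac{\rho\alpha^i}{bH}+2\left(\frac{\rho\alpha^{i+1}}H+v_{i+1}\right),\qquad v_m=0.$$

It follows that

$$v_0\le\frac{3\rho(2\alpha)^m}{bH}.\tag{8}$$

*Step 2: most connections are light.* Count each call at level $i$ as a demand $\varepsilon_i$, and give each of its $K$ paths the weight $\varepsilon_{i+1}$. For a valid pair in $T$, let $\varepsilon_0\ell(x,y)$ be the expected load, summed over all edges, produced by Connect$(x,y,0)$ and its recursive calls.

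Make one call for each valid pair in $T$, and scale it by $d_0(x,y)/\varepsilon_0$. Since $\mu^i\le2R^i$, induction shows that the expected demand at level $i$ is at most $2^id_i$. The expected flow drawn at that level is at most $2^{i+1}R^id_i$. Each edge is loaded at only one level, so

$$\sum_{\text{valid pairs}}d_0(x,y)\ell(x,y)\le\rho(2\alpha)^m.\tag{9}$$

Call a pair in $T$ *usable* if it is valid and $\ell(x,y)\le H$. A loaded edge of level $i$ has load at least $\varepsilon_{i+1}$, and its endpoints have mass at most $2w_i=2KH^2\varepsilon_{i+1}$. For a usable pair, the endpoints of all loaded edges thus have expected mass at most

$$2KH^2\cdot H\varepsilon_0=2KHw.\tag{10}$$

By (8) and (9), the unusable pairs have $d_0$-demand at most $4\rho(2\alpha)^m/(bH)$. Each pair has demand at least $w^2/4$. There are at least $|T|^2/4$ pairs, and $|T|w\ge\psi$. The fraction of unusable pairs is therefore at most

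$$\frac{64\rho(2\alpha)^m}{bH\psi^2}\le\frac{0.0064}{L}.$$

Let $t$ range over $|T|$ and the powers $2,4,8,\dots$ below $|T|$. There are at most $L$ such values. Order $T$ at random, and let $U_t$ consist of the first $t$ states. By Markov's inequality and a union bound, there is an ordering such that in every $U_t$ at most one percent of the pairs are unusable. Fix this ordering.

*Step 3: one set for each scale.* Fix $t$. Draw $240t$ usable pairs in $U_t$, independently and uniformly, and call Connect$(x,y,0)$ for each. Let $V$ consist of $U_t$ and the endpoints of all loaded edges. We show that the following hold together with positive probability.

- (a) $\pi(V)\le1000KHtw$.
- (b) Every set that is balanced for $U_t$ separates at least $20t$ of the drawn pairs.
- (c) Every edge $e$ has load at most $Hc(e)$.

By (10), $\mathbb E\pi(V)\le500KHtw$. So (a) has probability at least $1/2$.

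A balanced set separates at least $0.09t^2$ pairs of $U_t$, of which at most $0.005t^2$ are unusable. It therefore separates each drawn pair with probability at least $1/6$. By (6), statement (b) fails with probability at most $2^te^{-5t}<0.01$.

For (c), let $\hat d_i$ be the demand of the calls actually made at level $i$, and put $\rho_i=\rho\alpha(12\alpha)^i$. We show inductively that $R^i\hat d_i$ has congestion at most $\rho_i$, except with small probability.

Each state of $U_t$ occurs in at most 720 drawn pairs on average. By (6), except with probability $n2^{-H^2/2}<0.01$, each occurs in at most $H^2/2$. Its total demand is then at most $w/2$. By (7) and (R), the flow $R^0\hat d_0$ has congestion at most $\rho_0$.

Now condition on the calls at level $i$, and suppose that $R^i\hat d_i$ has congestion at most $\rho_i$. The paths drawn by these calls are independent, and their expected flow has congestion at most $2\rho_i$.

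- Let $e$ have level $i$. Each path adds at most $\varepsilon_{i+1}\le c(e)$ to its load. By (6), the load exceeds $12\rho_ic(e)$ with probability at most $2^{-12\rho_i}$.
- Let $e$ lie in $G_{i+1}$. One path has at most $H$ dips, each joining a strong pair. By the max-flow min-cut theorem, its contribution to $\hat d_{i+1}$ can be routed in $G_{i+1}$ with congestion at most $H\varepsilon_{i+1}/(w_{i+1}/H)=1$. So it adds at most $\alpha c(e)$ to the load of $e$ under $R^{i+1}\hat d_{i+1}$. The expected demand is routed by the dips themselves with congestion at most $2\rho_i$, so the expected load is at most $2\alpha\rho_ic(e)$. By (6), the load exceeds $12\alpha\rho_ic(e)=\rho_{i+1}c(e)$ with probability at most $2^{-12\rho_i}$.

Since $\rho_i\ge L$ and $m\le L$, these failure probabilities sum to at most $Ln^22^{-12L}<0.01$. Also $12\rho_{m-1}\le H$. Thus (a), (b) and (c) hold for some outcome, which we fix.

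If a set separates $x$ from $y$, then Connect$(x,y,i)$ puts total load at least $\varepsilon_i$ on the edges leaving that set. This follows by downward induction, since each of the $K$ paths has either a separated edge outside its dips or a dip with separated endpoints. Hence every balanced $Z\subset V$ satisfies

$$c(Z,V\setminus Z)\ge\frac{20t\varepsilon_0}H=\frac{20tw}{H^3}>\frac{\pi(V)}{M_0}.$$

Lemma 3 now gives a set $A_t\subset G$ with

$$\Phi(A_t)\ge1/M_0,\qquad|A_t\cap U_t|\ge0.9t,\qquad\pi(A_t)\le1000KHtw.$$

*Step 4: the sequence.* List $C$, then the sets $A_t$ in decreasing order of $t$, and finally one state of $U_2$. It remains to check the overlaps.

The set $A_{|T|}\subset C$ has mass at least $0.45|T|w\ge\psi/3$. For consecutive sizes $t<t'\le2t$, the set $A_t\cap A_{t'}$ contains at least $0.7t$ states of $U_t$. Its mass is at least $0.35tw$, while both sets have mass at most $2000KHtw$. The last state lies in $A_2$ and has weight above $w/2$. All relative overlaps are therefore at least $1/M_0$. ∎

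### *B.2.2 Assembling the Cover*

Apply Lemma 1 with the $k$ that attains $\Lambda$. This gives at most $\Lambda$ sets of conductance at least $\phi=1/(3\Lambda^3)$. Lemma 4 gives a descent from the $j$th set to a state $x_j$.

Inside one of these sets, consider a ball in the graph distance holding at most half of the mass. By (1), its mass grows by a factor at least $1+\phi\ge2^\phi$ when the radius increases by one. So each set has diameter at most $2\lceil L/\phi\rceil$. The whole graph is connected, and therefore has diameter $O(\Lambda^4L)$.

List the first descent backwards and then forwards, so that it begins and ends with $\{x_1\}$. Continue with the edges of a shortest path from $x_1$ to $x_2$, each viewed as a set of two states. Treat the second descent in the same way, and so on.

By (1), an edge has conductance at least $b$, and each endpoint holds at least a fraction $b/2$ of its mass. We obtain a linked cover with $O(\Lambda^5L)$ parts, in which all conductances and relative overlaps are at least $\min\{b/2,1/M_0\}$. Inequality (2) completes the proof. ∎

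## B.3 Proof of Proposition 3

Adjacent weights differ by a factor at most 2, so $b=1/6$. Both $\log n$ and $\log\kappa$ are $\Theta(Ds)=\Theta(D^2)$. The bound on $\lambda_3$ is proved in Appendix C. It is also shown there that a block of rank $D$ has total weight $B=(Ds+1)\nu u_D$.

Every port of every block has exactly one neighbour outside that block. Apart from the bridge, a block can be entered only through its ports.

**Lemma 5 (A Forbidden Range of Masses)** *If $D$ is large and $8\nu^2B\le u(A)\le\nu^3B$, then $\gamma(A)<2^{-D/2}$.*

*Proof* Suppose that $\gamma(A)\ge2^{-D/2}$, and put $\eta=2^{-D}u(A)$.

A *crossing* of a block is a simple path that lies in both the block and $A$ and joins two distinct ports of the block. A *system of rank $k$* is a weighted family of crossings of blocks of rank $k$ with two properties:

- (S1) the crossings through any vertex $x$ have total weight at most $u(x)$;
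- (S2) the crossings of any one block have total weight at most $2^Du_k$.

By (S1), every system has total weight at most $u(A)$. We construct a system of rank 1 that violates this bound.

*The top rank.* Run the lazy chain restricted to $A$, started in stationarity, for $\tau-1$ steps, where $\tau=2^{D-5}$. At most $2\nu^2$ blocks of rank $D$ are within two wires of the starting block, and they hold at most a quarter of $u(A)$. By (3) and $L=O(D^2)$, the walk ends outside these blocks with probability at least $2/3$. It visits an end of the bridge with probability at most $2Q\tau/u(A)<1/6$.

Erase the loops of the walk. With probability at least $1/2$ we obtain a simple path that uses at least three wires and avoids the bridge. Weight these paths by $u(A)/\tau$ times their probability. Their total weight is at least $16\eta$. By stationarity, those through a vertex $x$ have weight at most $u(x)$.

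Call a block of rank $D$ *rich* if more than $2^D$ of its ports lie in $A$. The number of rich blocks is at most $\eta/u_D\le\nu^5$. By (W2), the paths that use a wire between two rich blocks have weight at most $3\eta$. Discard them.

On each remaining path, the second wire lies between two crossings. At least one of them is in a block that is not rich, and we keep one such crossing. Each crossing contains a port of its block, so (S2) holds. This gives a system of rank $D$ with total weight $F_D\ge13\eta$.

*From rank $k\ge2$ to rank $k-1$.* Take a system of rank $k$ with total weight $F_k$. At most $u(A)/(4^Du_k)$ blocks of rank $k$ have more than $4^D$ ports in $A$. By (S2), their crossings have weight at most $\eta$. Discard them.

Let $p\in A$ be a port of one of the other blocks. Call a leaf of $\mathcal T_p$ *shared* if its sub-block $Y_{a,p(a)}$ also contains a leaf of $\mathcal T_{p'}$ for some other port $p'\in A$. This requires $p(a)=p'(a)$. Distinct polynomials of degree less than $k$ agree at fewer than $D$ points, so $\mathcal T_p$ has at most $D4^D$ shared leaves. Each has weight $u_k/Q$. All shared leaves together therefore have weight at most

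$$u(A)\,D4^D/Q\le\eta.$$

A crossing from $p$ to $p'$ begins by descending $\mathcal T_p$ to a leaf $y$, and ends by ascending $\mathcal T_{p'}$ from a leaf $y'$. Discard it if $y$ or $y'$ is shared. By (S1), this removes weight at most $\eta$.

For a remaining crossing, $y$ and $y'$ are ports of different sub-blocks $Y$ and $Y'$. The crossing enters $Y$ at $y$. Being simple, it must leave $Y$ at another port, so it contains a crossing of $Y$ that starts at $y$. In the same way it contains a crossing of $Y'$ that ends at $y'$. Keep both, each with the weight of the original.

The two new crossings are disjoint subpaths of the old one, so (S1) is preserved. Since $y$ is not shared, it is the only port of $Y$ that is a leaf of a tree rooted at a port in $A$ of the enclosing block. Hence all kept crossings of $Y$ contain $y$, and their weight is at most $u_{k-1}$. This proves (S2).

We have built a system of rank $k-1$ with $F_{k-1}\ge2(F_k-2\eta)$, that is,

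$$F_{k-1}-4\eta\ge2(F_k-4\eta).$$

Therefore $F_1\ge2^{D-1}\cdot9\eta>u(A)$, a contradiction. ∎

Suppose now that a linked cover has cost $M\le2^{D/2}$. Each well has weight $2NB$. So for each well, some part has weight at least $2NB/M>\nu^3B$ inside it.

By (4), the weights of consecutive parts differ by a factor at most $M<\nu/8$. By Lemma 5, no part has weight in $[8\nu^2B,\nu^3B]$. Hence every part has weight above $\nu^3B$.

In the scale of $u$, the bridge has capacity $Q/3$. By (2), each part has weight at most $MQ$ in one of the two wells. Call the other well its *home*. Both wells occur as homes, so some two consecutive parts have different homes. Their intersection has weight at most $2MQ<\nu^3B/M$, which contradicts (4). ∎

# C Details on the Two-Well Chain

*Choice of the wires.* Choose the $\nu$ matchings independently and uniformly. The expected adjacency matrix of one matching has eigenvalues $1$, $-1$ and $0$, and each centred adjacency matrix has norm at most 1.

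The matrix Hoeffding inequality of Tropp (2012) states that a sum of $\nu$ independent centred symmetric matrices of order $2N$ and norm at most 1 has an eigenvalue above $r$ with probability at most $2Ne^{-r^2/(8\nu)}$. So (W1) fails with probability at most $2Ne^{-\nu/32}$.

For (W2), choose $t$ blocks and $3t$ ports of the left blocks among them. Reveal the partners of these ports one at a time. Each lies in the chosen blocks with probability at most $2t/N$. So (W2) fails with probability at most

$$\sum_{1\le t\le\nu^5}(2N)^t(t\nu)^{3t}(2t/N)^{3t}\le\sum_{t\ge1}(16\nu^{-7})^t.$$

Both bounds tend to zero. Property (W2) then also holds for the two wells together.

*Threads.* A *thread* is a path that descends from a hub to a port of rank 1 and then ascends through the trees $\mathcal T_p$ to a port of rank $D$. It has $h=Ds$ edges. A vertex $x$ lies on exactly $u(x)$ threads, and a tree edge $\{x,y\}$ lies on $\min\{u(x),u(y)\}$ threads. A block of rank $D$ has $\nu u_D$ threads, so its weight is $B=(h+1)\nu u_D$.

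Take a uniform thread in a block of rank $k$, followed as far as its port $p$ of rank $k$, and let $o$ be its hub. We claim that every function $f$ satisfies

$$\mathbb V\big[\mathbb E[f(p)\mid o]\big]\le\frac{k-1}Q\,\mathbb V[f(p)].\tag{11}$$

For $k=1$ there is only one hub. For $k\ge2$, the hub determines the sub-block $Y=Y_{a,p(a)}$, where $a$ is uniform and independent of $p$. The values of a uniform polynomial $p$ at distinct points are uniform and pairwise independent. The centred variables $\mathbb E[f(p)\mid p(a)]$, $a\in\mathbb F$, are thus orthogonal, and Bessel's inequality gives $\mathbb V[\mathbb E[f(p)\mid Y]]\le\mathbb V[f(p)]/Q$.

Given $Y$, the thread is uniform in $Y$, and $p$ is a function of its port in $Y$. The induction hypothesis and the law of total variance now give (11).

*The gap of a well.* Let $g$ be a function on a well. Take a uniform thread in the well, with hub $o$ and top port $p$, and let $p^*$ be the other end of the wire at $p$. Let $e_1$ be the expected sum of squared increments of $g$ along the thread, and let $e_2=\mathbb E(g(p)-g(p^*))^2$. The Dirichlet form of the chain restricted to the well equals

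$$\mathcal E=\frac{e_1+e_2/2}{3(h+1)}.$$

Let $\bar g$ and $\bar g^*$ be the averages of $g$ over the ports of the rank $D$ blocks containing $p$ and $p^*$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E(g(p)-\bar g)^2\le2\,\mathbb E(g(p)-g(o))^2\le2he_1.$$

By (W1),

$$\mathbb V[\bar g]\le\mathbb E(\bar g-\bar g^*)^2\le3(4he_1+e_2).$$

A uniform vertex $x$ on the thread has the stationary law of the well, and $\mathbb E(g(x)-g(p))^2\le he_1$. Hence

$$\mathbb V[g(x)]\le3\big(he_1+2he_1+\mathbb V[\bar g]\big)\le45he_1+9e_2\le135h(h+1)\mathcal E.$$

Since $h\le L$, each well has gap at least $1/(270L^2)$. The two wells are disjoint, so the argument of (5) applies without the factor for overlaps and gives $\lambda_3\ge1/(270L^2)$. ∎
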